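# The Optimal Bound on Work from Entropy-Rate Change in Finite Detailed-Balanced Ratchets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state Maxwellian ratchet extracts at most $k_BT\,\Delta h_\mu$ of work per symbol, where $\Delta h_\mu$ is the change in its tape's entropy rate in nats. We find the best possible bound in terms of $\Delta h_\mu$ for ratchets that act on each symbol through one fixed, detailed-balanced transition matrix. It holds for every finite memory, finite alphabet and stationary input, and it is the concave envelope of an explicit family of memoryless engines. On $A$ letters, the linear law is attainable exactly when $|\Delta h_\mu|\le\ln(A-1)$. For bits, the new bound is thus strictly stronger whenever $\Delta h_\mu\ne0$. It caps the work at $k_BT/e$ per bit and forces the cost of erasure to diverge as $\Delta h_\mu\to-\ln2$. For bits we also bound the work by the input and output entropy rates separately, in a closed form that is exact on an explicit region. Optimality is over ratchet–tape pairs, not for each fixed tape.

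*Keywords:* Maxwell's Demon, information ratchet, detailed balance, entropy rate, Second Law of Thermodynamics

## I. Introduction

The Second Law limits what a machine can do, but it does not say that any machine reaches the limit. This distinction matters for Maxwell's Demon. Following Szilard, Landauer and Bennett, we understand that a Demon pays for its work by disordering a memory. Mandal and Jarzynski made the exchange concrete with an autonomous device that lifts a mass while randomizing a tape [1], and Second Laws for such information reservoirs followed [2, 3].

Boyd, Mandal and Crutchfield extended the accounting to ratchets with memory and tapes with correlations [4]. With energy in units of $k_BT$ and entropy in nats, as throughout this paper, their law reads

$$\langle W\rangle\le h'_\mu-h_\mu=\Delta h_\mu .\tag{1}$$

Here $h_\mu$ and $h'_\mu$ are the entropy rates of the input and output.

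Later work follows three lines.

1. *Refinements* use further details of the device: entropies conditioned on its state [5], the correlations it discards [6], or its nonequilibrium steady states [7].
2. *Achievability results* enlarge the class of devices, allowing external driving [6, 8] or cascades that act on long segments [9].
3. *Limitations* have been found for particular settings. On independent, identically distributed (IID) bits, memoryless ratchets maximize the work and fall short of Eq. (1) [10]. On the period-2 tape, one design approaches $k_BT/e$ [11], and a numerical search over two-state ratchets found nothing better [12]. Time-symmetric erasure of a bit has a cost that diverges as its error vanishes [13]. Relaxation under a rate equation obeys an additional inequality [14], which fails for general detailed-balanced matrices.

These results leave a basic question open. How much work can a detailed-balanced ratchet obtain from a given $\Delta h_\mu$, when its finite memory and the tape's correlations are unrestricted?

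We answer it for every finite alphabet and every $\Delta h_\mu$. The main tool is a family of inequalities for a single detailed-balanced step, of which the usual Second Law is one member. A suitable member shows that neither memory nor correlations can beat the concave envelope of a family of one-state devices. On binary tapes, one such device reading a biased coin is enough.

## II. Information Ratchets

We use the model of Ref. [4], with an alphabet of $A\ge2$ letters, and write $B=A-1$. The ratchet has a finite state set $\mathcal X$. At step $n$, the joint state $i_n=(X_n,Y_n)$ of ratchet and input symbol moves to $j_n=(X_{n+1},Y'_n)$ with probability $M_{i_nj_n}$. Given $i_n$, the move is independent of the rest of the tape and of the history. The matrix $M$ is fixed and obeys detailed balance with finite energies:

$$M_{ij}e^{-E_i}=M_{ji}e^{-E_j}.\tag{2}$$

Since the stored energy is bounded, the work per step equals the absorbed heat:

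$$\langle W\rangle=\lim_{N\to\infty}\frac1N\sum_{n<N}\langle E_{j_n}-E_{i_n}\rangle .\tag{3}$$

The input is stationary, with $h_\mu=\lim H[Y_{0:N}]/N$, where $Y_{0:N}=Y_0\cdots Y_{N-1}$. Likewise $h'_\mu=\lim H[Y'_{0:N}]/N$. As in Ref. [4], these limits are taken to exist, and $X_0$ may be correlated with the tape. Below, *ratchet* always means such a device.

A **star** is a one-state ratchet together with an IID input. One letter is the hub and the other $B$ are leaves. The input is a uniformly chosen leaf with probability $u\in[0,1]$, and otherwise the hub. Each leaf moves to the hub. The hub moves to a uniformly chosen leaf with probability $r\in(0,1]$, and otherwise stays.

Equation (2) holds with the leaves at energy $\ln(B/r)$ above the hub. The output is IID with leaf probability $v=r(1-u)$. The work and the entropy change are

$$w=(v-u)\ln\frac Br,\qquad \delta=H_A(v)-H_A(u),\tag{4}$$

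where $H_A(q)=-q\ln(q/B)-(1-q)\ln(1-q)$.

A finite *mixture* of stars is again a ratchet with a stationary input. One star is drawn at the outset, and the ratchet's state permanently records which. Work and entropy rates then average. For $-\ln A<d\le\ln A$, define the concave function

$$\Psi_A(d)=\sup\Big\{\sum_k\theta_kw_k:\ \sum_k\theta_k\delta_k=d\Big\},\tag{5}$$

the supremum being over finite mixtures with weights $\theta_k$.

**Theorem 1.** *Every ratchet, on every stationary input, has $\Delta h_\mu>-\ln A$ and*

$$\langle W\rangle\le\Psi_A(\Delta h_\mu).\tag{6}$$

*Hence $\Psi_A(d)$ is the supremum of the work over all ratchets and inputs with $\Delta h_\mu=d$. Moreover:*

*(a) $\Psi_A(d)=d$ if $|d|\le\ln B$, and $\Psi_A(d)<d$ otherwise.*

*(b) Let $r_*=\min(1,B/e)$. The maximum of $\Psi_A$ is $r_*\ln(B/r_*)$, reached at $d_*=H_A(r_*)$. For $d\ge d_*$, $\Psi_A(d)=q\ln(B/q)$, where $q$ is the solution of $H_A(q)=d$ between $r_*$ and $B/A$.*

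*(c) $\Psi_A(-\ln A+\varepsilon)\sim-(B/A)\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

For bits, the case treated in Ref. [4], we can use the two entropy rates separately. A binary star produces

$$w(u,v)=(v-u)\ln\frac{1-u}{v}.\tag{7}$$

We set $w(0,0)=0$ and $w(u,0)=-\infty$ for $0<u\le\frac12$. This makes $w$ upper semicontinuous on the square $S=[0,\frac12]^2$.

**Theorem 2.** *Let $A=2$.*

*(a) For every ratchet and stationary input, there is $(u,v)\in S$ with*

$$H_2(u)\ge h_\mu,\qquad H_2(v)-H_2(u)\le\Delta h_\mu,\qquad w(u,v)\ge\langle W\rangle .$$

*(b) Suppose $h_\mu=H_2(u)$ and $h'_\mu=H_2(v)$, with $0<u,v<\frac12$ and*

$$0\le\frac{\ln\frac{1-u}{v}-1+\frac uv}{\ln\frac{1-v}{v}}\le\frac{\ln\frac{1-u}{v}+1-\frac{1-v}{1-u}}{\ln\frac{1-u}{u}}.\tag{8}$$

*Then $\langle W\rangle\le w(u,v)$, and a star attains equality.*

*(c) Each value $\Psi_2(d)$ is attained by a single star. As $d\to0$, $\Psi_2(d)=d-\beta d^2+o(d^2)$, where $\beta=\min_{\ell>0}\sinh\ell/\ell^2\approx0.905$.*

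Part (b) has the form of Mrs. Gerber's Lemma [15]: each entropy rate is replaced by a coin of equal entropy. Merhav used that lemma itself for a memoryless ratchet [16].

Equation (2) is essential here. The derivation of Eq. (1) also covers externally driven devices, and these can exceed our bounds [12].

Sections III and IV supply the two ingredients, and Sec. V establishes the shape of $\Psi_A$. Appendix A completes the proof of Theorem 1, and Appendix B proves Theorem 2.

## III. Energetics and Dynamics

Consider one step from a distribution $p$ on joint states to $p'=pM$. It absorbs the heat $W(p)=\sum_i(p'_i-p_i)E_i$. Call $i$ a *donor* if $p_i>p'_i$ and an *acceptor* if $p_i<p'_i$. For these states put

$$m_i=|p_i-p'_i|,\qquad t_i=\min(p_i,p'_i)/m_i .$$

Summing over donors and acceptors, define

$$\Theta=\sum_i(p_i-p'_i)\ln m_i,\qquad \Sigma[G]=\sum_i(p_i-p'_i)\,G(t_i).$$

If $p$ is strictly positive, Eq. (2) makes $p'$ strictly positive too.

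**Lemma 1.** *Let $G$ be continuously differentiable and piecewise $C^2$ on $(0,\infty)$, with $G'(\infty)=0$ and*

$$-\frac1{t^2}\le G''(t)\le-\frac1{(1+t)^2}.$$

*Then every strictly positive $p$ satisfies*

$$W(p)\le\Theta+\Sigma[G].\tag{9}$$

*Proof.* The functions $\psi_1=\ln(1+t)-G$ and $\psi_2=G-\ln t$ are convex. Their derivatives vanish at infinity, so they are nonincreasing. Their sum is $\ln(1+1/t)$, so their limits at infinity are finite and add to zero. Adding a constant to $G$ leaves $\Sigma[G]$ unchanged, so we may take both limits to be zero. Then $\psi_1,\psi_2\ge0$.

Let $J_{ij}=p_iM_{ij}$. On each ordered pair with $J_{ij}>J_{ji}$, put $c_{ij}=J_{ij}-J_{ji}$ and $t_{ij}=J_{ji}/c_{ij}$. Equation (2) gives

$$W(p)=\sum_{i,j}J_{ij}\ln\frac{J_{ji}\,p_i}{J_{ij}\,p_j}=\sum_i(p_i-p'_i)\ln p_i-\sum c_{ij}\big[\psi_1(t_{ij})+\psi_2(t_{ij})\big].$$

For a donor $i$, we have $\sum_jc_{ij}\ge m_i$ and $\sum_jc_{ij}t_{ij}\le p'_i=m_it_i$. Since $\psi_1$ is convex, nonincreasing and nonnegative, Jensen's inequality yields $\sum_jc_{ij}\psi_1(t_{ij})\ge m_i\psi_1(t_i)$.

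For an acceptor $j$, we have $\sum_ic_{ij}\ge m_j$ and $\sum_ic_{ij}t_{ij}\le p_j=m_jt_j$. In the same way, $\sum_ic_{ij}\psi_2(t_{ij})\ge m_j\psi_2(t_j)$.

Discard the remaining nonnegative $\psi$ terms. Substituting $p_i=m_i(1+t_i)$ for donors and $p_j=m_jt_j$ for acceptors gives Eq. (9). ∎

The Jensen step is the standard coarse-graining argument for $f$-divergences [17]. The gain comes from the freedom to divide each current's cost between its two ends.

One admissible choice is

$$g(t)=(1+t)\ln(1+t)-t\ln t,\qquad g''(t)=-\frac1{t(1+t)}.$$

Direct substitution gives

$$H(p')-H(p)=\Theta+\Sigma[g],\tag{10}$$

so $G=g$ is the ordinary Second Law. The choice $G=\ln(1+t)$ gives instead

$$W(p)\le\sum_i(p_i-p'_i)\ln\max(p_i,p'_i),\tag{11}$$

which extends to all $p$ by continuity.

Stars take a simple form in similar variables. Suppose $u<1$ and $v\ne u$. Put $\nu=1$ if $v>u$ and $\nu=0$ if $v<u$, and let $\sigma=2\nu-1$. There are unique $\xi\ge\zeta\ge0$ such that, with $Z=1+\xi+\zeta$,

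$$u=\frac{\zeta+1-\nu}{Z},\qquad v=\frac{\zeta+\nu}{Z}.\tag{12}$$

Conversely, any $\xi\ge\zeta>0$ defines a star for either $\nu$. Equation (4) becomes

$$w=\frac\sigma Z\Big[\ln B+\ln\frac{\xi+\nu}{\zeta+\nu}\Big],\qquad \delta=\frac\sigma Z\big[\ln B+g(\xi)-g(\zeta)\big].\tag{13}$$

## IV. Information

We now reduce an arbitrary run to a single step. The inequality $s'-s\le\Delta h_\mu$ below is essentially known, and its proof follows Refs. [5, 9].

**Lemma 2.** *For every ratchet and stationary input, there is a distribution $p$ with $\langle W\rangle=W(p)$ such that $p$ and $p'$ have the same ratchet marginal:*

$$p(x,y)=\pi_xP_x(y),\qquad p'(x,y)=\pi_xQ_x(y).$$

*The conditional entropies $s=\sum_x\pi_xH(P_x)$ and $s'=\sum_x\pi_xH(Q_x)$ obey*

$$s\ge h_\mu,\qquad s'-s\le\Delta h_\mu .\tag{14}$$

*There are also couplings of $P_x$ and $Q_x$, with mismatch probabilities $\omega_x$, such that*

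$$\Delta h_\mu\le H_A(\omega),\qquad \omega=\sum_x\pi_x\omega_x .\tag{15}$$

*Proof.* Let $I$ be an independent uniform time in $\{0,\dots,N-1\}$. Pass to a subsequence along which the law of $(i_I,j_I,i_{I+1})$ converges. The laws of $i_I$ and $i_{I+1}$ differ by at most $1/N$ in total variation, so they have a common limit $p$. The law of $j_I$ tends to $p'$, and $\langle W\rangle=W(p)$.

Since $j_I$ and $i_{I+1}$ share the component $X_{I+1}$, the ratchet marginals agree. The limiting law of $(Y_{I+1},Y'_I)$ given $X_{I+1}=x$ supplies the coupling.

The state $X_n$ is generated from $(X_0,Y_{0:n})$ by noise independent of the tape. Thus

$$H[Y_I|X_I]\ge\frac1N\sum_nH[Y_n|X_0,Y_{0:n}]\ge\frac{H[Y_{0:N}]-\ln|\mathcal X|}{N},$$

which gives $s\ge h_\mu$.

Next, the function $\mathcal G(p)=H(pM)-H(p)=H[j|i]-H[i|j]$ is convex, being linear minus concave. Conditioning on the symbols not involved in step $n$ therefore gives

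$$H[X_{n+1},Y'_{0:n+1},Y_{n+1:N}]-H[X_n,Y'_{0:n},Y_{n:N}]\ge\mathcal G(\text{law of }i_n).$$

Sum over $n$ and use convexity again:

$$H[X_N,Y'_{0:N}]-H[X_0,Y_{0:N}]\ge N\,\mathcal G(\text{law of }i_I).$$

In the limit, $\Delta h_\mu\ge\mathcal G(p)=s'-s$.

Finally, Fano's inequality [18] and the concavity of $H_A$ give

$$H[Y'_{0:N}]\le H[Y_{0:N+1}]+\sum_nH[Y'_n|Y_{n+1}]\le H[Y_{0:N+1}]+NH_A\big(\Pr(Y'_I\ne Y_{I+1})\big).$$

This proves Eq. (15). ∎

## V. Thermodynamic Functionality

We now derive the shape of $\Psi_A$ from its definition and read off the consequences of the theorems.

**Lossless operation.** Stars with $r=1$ have $w=\delta=(1-2u)\ln B$, which covers $[-\ln B,\ln B]$. For the converse, we claim that every star satisfies

$$\delta-w\ge\tfrac12(w-\ln B)_+^2+\tfrac12(-\delta-\ln B)_+^2 .\tag{16}$$

This is immediate if $u=v$ or $u=1$. Otherwise Eq. (13) gives

$$\delta-w=\frac1Z\int_\zeta^\xi\Big|g'(t)-\frac1{t+\nu}\Big|\,dt .\tag{17}$$

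Put $f=1/(1+t)$ if $\nu=1$, and $f=g'$ if $\nu=0$. The integrand is then $-\ln(1-f)-f$ or $e^f-1-f$, respectively, and both are at least $f^2/2$. Since $\xi-\zeta\le Z$, the Cauchy–Schwarz inequality gives

$$\delta-w\ge\frac12\Big(\frac1Z\int_\zeta^\xi f\,dt\Big)^2 .$$

For $\nu=1$, the bracket is at least $w-\ln B$, and $\delta\ge0$. For $\nu=0$, it is at least $-\delta-\ln B$, and $w\le0$. This proves Eq. (16). Its right side is convex, so it also holds for mixtures, and Theorem 1(a) follows.

Thus a ratchet that reads one bit at a time cannot change the entropy rate without loss, whatever its memory. Any binary engine obeys the simple bound $\langle W\rangle\le\sqrt{1+2\Delta h_\mu}-1$. By contrast, a star that reads two bits at once can convert up to $\ln3$ per pair without loss.

**Engines.** Every star has $w\le r\ln(B/r)\le r_*\ln(B/r_*)$, with equality at $u=0$, $r=r_*$. This gives the maximum in Theorem 1(b). It equals $1/e$ for $A=2$, $2/e$ for $A=3$, and $\ln(A-1)$ for $A\ge4$.

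The limiting performance of the period-2 engine in Ref. [11] is therefore optimal among all finite ratchets and all stationary binary inputs. The binary maximum occurs at $d_*\approx0.949$ bits. A ratchet that adds one full bit of entropy per symbol delivers at most $\frac12\ln2$, half of what Eq. (1) permits.

Theorem 2(b) applies, for example, at $h_\mu=H_2(1/4)$ and $h'_\mu=H_2(1/3)$, where Eq. (8) reads $0\le0.809\le0.839$. The greatest possible work there is $\frac1{12}\ln\frac94\approx0.0676$, while Eq. (1) allows $0.0742$.

**Erasers.** To prove Theorem 1(c), first take the star with $u=B/A$ and small $v$ solving $H_A(v)=\varepsilon$. Since $\ln v\sim\ln\varepsilon$, it has $w\sim-(B/A)\ln(1/\varepsilon)$.

Conversely, fix $K>1$ and consider a mixture whose mean $\delta$ is $-\ln A+\varepsilon$. By Markov's inequality, stars with $\delta\le-\ln A+K\varepsilon$ carry weight at least $1-1/K$. These stars have $H_A(u)\ge\ln A-K\varepsilon$ and $H_A(v)\le K\varepsilon$. As $\varepsilon\to0$, this forces $u\to B/A$ and, since $v\le1-u$, also $v\le K\varepsilon$. Hence they have

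$$w\le-(B/A-o(1))\ln(1/\varepsilon).$$

The work of the remaining stars is bounded above. Letting $K\to\infty$ proves the claim.

For a fair-coin input, Theorem 2(a) gives the exact minimum cost of reaching output entropy rate $H_2(v)$, with $0<v\le\frac12$. It is $(\frac12-v)\ln\frac1{2v}$. The divergence matches that of time-symmetric bit erasure [13]. Here it also governs the erasers found in Ref. [4], which lower the entropy rate by writing correlations.

## Conclusion

For finite detailed-balanced ratchets, Eq. (6) is the strongest possible law relating work to $\Delta h_\mu$. It shows when Eq. (1) can be attained, and it measures the least possible loss when it cannot.

We have not determined the maximal work for each fixed input process. Nor have we found the exact dependence on $(h_\mu,h'_\mu)$ everywhere outside the binary region of Eq. (8). Finally, like the ratchet of Ref. [4], stars are generally not generated by a rate equation. Our bounds hold for rate-equation ratchets, but we do not claim optimality within that smaller class.

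## Appendix A: Derivation of Eq. (6)

### 1. A one-step inequality

Fix $\lambda>0$ with $\lambda\ne1$. Put $\nu=1$ if $\lambda<1$ and $\nu=0$ if $\lambda>1$, with $\sigma=2\nu-1$ as before. Define

$$F(t)=\sigma\big[\ln(t+\nu)-\lambda g(t)\big].$$

By Eq. (13), the star with this $\nu$ and coordinates $\xi\ge\zeta>0$ has

$$w-\lambda\delta=\frac{\kappa+F(\xi)-F(\zeta)}{1+\xi+\zeta},\qquad \kappa=|1-\lambda|\ln B .\tag{A1}$$

Let $t_\lambda=\lambda/(1-\lambda)$ if $\lambda<1$, and $t_\lambda=1/(\lambda-1)$ if $\lambda>1$. Differentiation shows that $F''>0$ below $t_\lambda$ and $F''<0$ above it. Also $F'(0^+)=-\infty$, $F'(\infty)=0$, and $F(t)\sim|1-\lambda|\ln t$ at infinity. Hence $F'>0$ on $[t_\lambda,\infty)$, and $F$ has a unique minimizer $z_0<t_\lambda$.

For $0<z\le z_0$, let $F_z$ equal $F$ on $[z,\infty)$ and the tangent to $F$ at $z$ on $[0,z]$. Since $F'\ge F'(z)$ on $[z,\infty)$,

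$$F_z(t)\ge F(z)+F'(z)(t-z)\qquad(t\ge0).\tag{A2}$$

The function $G=\lambda g+\sigma F_z$ is admissible in Lemma 1. Above $z$ it equals $\ln(t+\nu)$. Below $z$ it has $G''=-\lambda/[t(1+t)]$, and the required condition $t/(1+t)\le\lambda\le(1+t)/t$ is exactly $t\le t_\lambda$. Equations (9) and (10) now give

$$W(p)-\lambda\,[H(p')-H(p)]\le(1-\lambda)\Theta+\sigma\Sigma[F_z].\tag{A3}$$

The function $F_z$ is continuous on $[0,\infty)$ and grows logarithmically. Both sides of Eq. (A3) are therefore continuous in $p$, and it holds without the positivity assumption.

Take $p$ from Lemma 2, so that $H(p')-H(p)=s'-s$. Call the donors *upper* and the acceptors *lower* if $\sigma=1$, and the reverse if $\sigma=-1$. Then

$$\sigma\Sigma[F_z]=\sum_{\rm upper}m_iF_z(t_i)-\sum_{\rm lower}m_iF_z(t_i).$$

At each ratchet state $x$, the two groups have the same total weight $V_x$, and each contains at most $B$ letters. The contribution of $x$ to $\Theta$ is $V_x$ times the difference of two entropies in $[0,\ln B]$. With $V=\sum_xV_x$, we obtain

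$$|\Theta|\le V\ln B,\qquad \sum_im_it_i\le\sum_i\min(p_i,p'_i)=1-V.\tag{A4}$$

### 2. The range $\Delta h_\mu\le d_*$

Let $c(\lambda)=\sup(w-\lambda\delta)$ over all stars, and abbreviate it to $c$. Equation (A1) shows that $c\ge\kappa$, by letting $\xi=\zeta\to0$. It also shows that $c>0$, since $F$ is unbounded above.

Choose $z<z_0$ with $F'(z)=-c$. Then

$$F_z(t)\le F(z)-\kappa+c\,(1+t+z)\qquad(t\ge0).$$

For $t\ge z$, this follows from Eq. (A1) and the definition of $c$. For $t<z$, it follows from $F_z(t)=F(z)+c(z-t)$ and $c\ge\kappa$.

Apply this bound to the upper states and Eq. (A2) to the lower states. By Eq. (A4), the right side of Eq. (A3) is at most

$$\kappa V+(c-\kappa)V+c\sum_im_it_i\le c .$$

Together with Eq. (14), this proves

$$\langle W\rangle\le\lambda\,\Delta h_\mu+c(\lambda).\tag{A5}$$

Since $|\delta|\le\ln A$, the function $c(\lambda)$ is continuous. So Eq. (A5) holds for all $\lambda\ge0$.

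For $-\ln A<d\le d_*$, the concave function $\Psi_A$ has a supporting line at $d$ with slope $\lambda\ge0$, because its maximum is at $d_*$. All stars lie on or below this line, so $c(\lambda)\le\Psi_A(d)-\lambda d$. Hence $\langle W\rangle\le\Psi_A(d)$ whenever $\Delta h_\mu\le d$.

This proves Eq. (6) on the range considered. It also excludes $\Delta h_\mu=-\ln A$, since $\langle W\rangle$ is finite while $\Psi_A(d)\to-\infty$ as $d\to-\ln A$.

### 3. The range $\Delta h_\mu\ge d_*$

Let $q$ be as in Theorem 1(b), with $d=\Delta h_\mu$. The star $(u,r)=(0,q)$ has $\delta=d$ and $w=q\ln(B/q)$. It remains to show that no ratchet does better. Equation (11) and Lemma 2 give

$$\langle W\rangle\le\sum_x\pi_x\phi_x,\qquad \phi_x=\sum_y\big(P_x(y)-Q_x(y)\big)\ln\max\big(P_x(y),Q_x(y)\big).$$

*Case $A\ge3$.* Here $B/A\le q\le r_*$, so Eq. (15) forces $\omega\le q$. Let $\tau_x\le\omega_x$ be the total variation distance between $P_x$ and $Q_x$.

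Donors contribute nonpositively to $\phi_x$. Each of the at most $B$ acceptors contributes at most $-(Q_x-P_x)\ln(Q_x-P_x)$. Thus $\phi_x\le\tau_x\ln(B/\tau_x)$. This function of $\tau_x$ is concave, and it increases up to $B/e\ge q$. Therefore $\langle W\rangle\le q\ln(B/q)$.

*Case $A=2$.* Here $1/e\le q\le\frac12$, so Eq. (15) forces $\omega\ge q$. Put $\theta=1+\ln q\in[0,q]$. We claim that $\phi_x+\theta\omega_x\le q$ for every $x$.

Choose a letter $y$ with $u=P_x(y)\le v=Q_x(y)$. Then $\omega_x\le\min(1,u+v)$. If $u=v$ or $u+v\ge1$, then $\phi_x\le0$ and the claim follows.

Otherwise put $r=v/(1-u)$, so that $\phi_x=(v-u)\ln(1/r)$. At fixed $r$, the quantity $\phi_x+\theta(u+v)$ is affine in $u\in[0,r/(1+r)]$. At the left end it equals $r(\theta-\ln r)\le e^{\theta-1}=q$. At the right end it equals $2u\theta\le\theta\le q$. This proves the claim.

Averaging over $x$ gives $\langle W\rangle\le q-\theta q=q\ln(1/q)$, which completes the proof of Theorem 1. ∎

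## Appendix B: Resolving the Two Entropy Rates

Let $A=2$, so that $\Theta=\kappa=0$. For $\lambda,\rho\ge0$, define

$$\mathcal L=w-\lambda\delta+\rho H_2(u),\qquad c(\lambda,\rho)=\sup_{\rm stars}\mathcal L\ \ge\rho\ln2 .$$

### 1. Reduction to stars

We first prove that every ratchet satisfies

$$\langle W\rangle-\lambda\Delta h_\mu+\rho h_\mu\le c(\lambda,\rho).\tag{B1}$$

By continuity, assume $\lambda,\rho>0$ and $\lambda\ne1$. Write $c=c(\lambda,\rho)$.

A state $x$ with $P_x\ne Q_x$ has one upper and one lower letter. Call their $t$-values $\xi$ and $\zeta$. Both letters have weight $\pi_x/Z$, where $Z=1+\xi+\zeta$. The lower letter has input probability $u=(\zeta+1-\nu)/Z$.

By Eqs. (14) and (A3), the left side of Eq. (B1) is at most the $\pi$-average of

$$\mathcal L_z(\xi,\zeta)=\frac{F_z(\xi)-F_z(\zeta)}{Z}+\rho H_2(u),$$

where states with $P_x=Q_x$ contribute at most $\rho\ln2\le c$ instead. It suffices to find one $z\in(0,z_0]$ for which $\mathcal L_z\le c$ at all $\xi,\zeta>0$. We already know this inequality when $\xi\ge\zeta\ge z$, since $\mathcal L_z$ is then the value of $\mathcal L$ at a star.

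Put $\gamma=-F'(z)\ge0$, and define

$$\Gamma(\xi)=\frac{F_z(\xi)-F(z)-\gamma(z+1-\nu)}{\xi+\nu},\qquad U(\xi,u)=(1-u)\Gamma(\xi)+\gamma u+\rho H_2(u).$$

Equation (A2) gives $\mathcal L_z\le U$, with equality when $\zeta\le z$.

On $(0,z_0]$ we have $\Gamma\le0$. On $[z_0,\infty)$, the function $(\xi+\nu)^2\Gamma'(\xi)$ starts nonnegative, has derivative $(\xi+\nu)F''(\xi)$, and tends to $-\infty$. So $\Gamma$ increases from $z_0$ to a unique maximizer $\xi_z>t_\lambda$ and then decreases. The maximizer is continuous in $z$, and the maximum is $F'(\xi_z)\in(0,F'(t_\lambda))$.

Consequently $U$ is maximal at $(\xi_z,u_z)$, where $u_z/(1-u_z)=e^{[\gamma-F'(\xi_z)]/\rho}$. This point corresponds to

$$\zeta_z=(\xi_z+\nu)\,e^{[\gamma-F'(\xi_z)]/\rho}-1+\nu .$$

As $z\to0$, we have $\gamma\to\infty$ and hence $\zeta_z\to\infty$. By the intermediate value theorem, one of two cases holds.

*Case 1: $\zeta_z=z$ for some $z\in(0,z_0]$.* The maximum of $U$ then equals $\mathcal L_z(\xi_z,z)\le c$, and we are done.

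*Case 2: $\zeta_{z_0}>z_0$.* Take $z=z_0$. Then $F_z$ is constant up to $z_0$ and increasing afterwards. If $\xi\le\max(\zeta,z_0)$, this gives $\mathcal L_z\le\rho\ln2\le c$. Only the region $\zeta<z_0<\xi$ remains, and there $\mathcal L_z=U$.

From such a point, move $\xi$ to $\xi_z$ at fixed $u$, and then move $u$ to $u_z$. Along this path $U$ does not decrease and $\xi$ stays above $z_0$. The coordinate $\zeta$ ends at $\zeta_z>z_0$, so it passes through $z_0$. At that point $U=\mathcal L_z\le c$. This proves Eq. (B1).

### 2. Critical points are global maxima

We next show that, for $\lambda,\rho\ge0$ and $\lambda\ne1$, any critical point of $\mathcal L$ in the interior of $S$ attains $c(\lambda,\rho)$.

For a star with $u<1$,

$$w=\frac{v(1-v)-u(1-u)}{\Lambda(1-u,v)},$$

where $\Lambda$ is the logarithmic mean, which increases in each argument. Recall that $u+v\le1$. If $v>\frac12$, the numerator is nonnegative, and replacing $v$ by $1-v$ does not lower $w$. If $u>\frac12$, the numerator is nonpositive, and replacing $u$ by $1-u$ does not lower $w$. Neither change affects the entropies. By continuity, $c(\lambda,\rho)$ is the supremum of $\mathcal L$ over the interior of $S$.

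The derivatives of $w$ are

$$\partial_vw=\ln\frac{1-u}v-1+\frac uv,\qquad \partial_uw=-\ln\frac{1-u}v-1+\frac{1-v}{1-u}.\tag{B2}$$

From $\ln x\ge1-1/x$, we get $\partial_uw<0$ on $S$ whenever $v>0$ and $(u,v)\ne(\frac12,\frac12)$. Also $\partial_vw<0$ at $v=\frac12$ when $u<\frac12$.

Fix $u\in(0,\frac12)$. The sign of $-\partial_v^2\mathcal L$ is that of $(u+v)(1-v)-\lambda v$, a concave quadratic that is positive at $v=0$. So $\partial_v\mathcal L$ decreases from $+\infty$, possibly increases later, and is negative at $v=\frac12$. It therefore has a single zero $v(u)$ in $(0,\frac12)$. This zero is simple and maximizes $\mathcal L(u,\cdot)$.

At $v=u$ we have $\partial_v\mathcal L=(1-\lambda)\ln\frac{1-u}{u}$. Hence $v(u)-u$ has the sign of $1-\lambda$, and it vanishes if $\lambda=1$.

It now suffices to show that the Hessian of $\mathcal L$ is negative definite at every interior critical point. For then every critical point of the smooth function $u\mapsto\mathcal L(u,v(u))$ is a strict local maximum. There can be only one, and it is global.

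Use the coordinates of Eq. (12), with $a=\xi+\nu$ and $b=\zeta+1-\nu$. Then $a>b$ and $a+b=Z$. For $\lambda=0$, take $\nu=1$, $F=\ln(1+t)$ and $t_\lambda=0$. If $\mathcal L^*$ is the critical value, then

$$Z(\mathcal L-\mathcal L^*)=F(\xi)-F(\zeta)-C(a,b),\qquad C=Z\big[\mathcal L^*-\rho H_2(b/Z)\big].$$

At the critical point, $F'(\xi)=\partial_aC$ and $F'(\zeta)=-\partial_bC$. Since $C$ is homogeneous of degree one, also $F(\xi)-F(\zeta)=aF'(\xi)-bF'(\zeta)$. These relations give

$$F'(\xi)+F'(\zeta)=\rho\ln\frac ab,\qquad \int_\zeta^\xi tF''(t)\,dt=(1-\nu)F'(\zeta)-\nu F'(\xi).\tag{B3}$$

In the variations $\alpha_1=da/a$ and $\alpha_2=db/b$, the Hessian is $1/Z$ times

$$a^2F''(\xi)\,\alpha_1^2-b^2F''(\zeta)\,\alpha_2^2-R\,(\alpha_1-\alpha_2)^2,\qquad R=\frac{\rho}{1/a+1/b}.$$

This is negative definite if $\zeta<t_\lambda<\xi$. In the two other cases, the first two coefficients are $-D_1<0$ and $D_2\ge0$, in some order. By the determinant test, it is enough to show

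$$D_2\le y^2D_1\quad\text{and}\quad R\,(1-y^2)>D_2,\qquad\text{where } y=\frac{\zeta}{1+\zeta}.\tag{B4}$$

*Case $\zeta\ge t_\lambda$.* The integral in Eq. (B3) is negative while $F'(\zeta)>0$, so $\nu=1$. The function $\chi(t)=-(1+t)^2F''(t)=1-\lambda-\lambda/t$ is nondecreasing, and it is positive for $t>\zeta$. We have $D_1=\chi(\xi)$ and $D_2=y^2\chi(\zeta)\le y^2D_1$. Moreover,

$$F'(\xi)=\int_\zeta^\xi\frac{t\,\chi(t)}{(1+t)^2}\,dt>y\chi(\zeta)\ln\frac{1+\xi}{1+\zeta},$$

$$F'(\zeta)=\int_\zeta^\infty\frac{\chi(t)}{(1+t)^2}\,dt\ge(1-y)\chi(\zeta)\ge y\chi(\zeta)\ln\frac1y .$$

Adding these and using Eq. (B3) gives $\rho>y\chi(\zeta)$. Since $1/a+1/b\le(1-y^2)/y$, we obtain $R(1-y^2)\ge\rho y>D_2$.

*Case $\xi\le t_\lambda$.* The integral in Eq. (B3) is positive. If $\nu=1$, this would give $F'(\zeta)<F'(\xi)<0$, contradicting $\rho\ge0$. So $\nu=0$. The function $\chi(t)=t^2F''(t)=1-\lambda t/(1+t)$ is decreasing, and it is nonnegative up to $\xi$. We have $D_1=\chi(\zeta)/y^2$ and $D_2=\chi(\xi)\le y^2D_1$. Moreover,

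$$F'(\xi)>F'(\zeta)=\int_\zeta^\xi\frac{\chi(t)}t\,dt\ge D_2\ln\frac ab .$$

Thus $\rho>2D_2$. Since $1/a+1/b\le2(1-y)$, we obtain $R(1-y^2)\ge\rho/2>D_2$.

Equation (B4) holds in both cases, which proves the assertion.

### 3. Proof of Theorem 2

*Part (b).* If $u=v$, the claim is $\langle W\rangle\le\Psi_2(0)=0$. Otherwise, call the two fractions in Eq. (8) $\lambda$ and $\lambda+\rho$. Then $\lambda,\rho\ge0$, and Eq. (B2) shows that $(u,v)$ is a critical point of $\mathcal L$. Since $u\ne v$, we have $\lambda\ne1$. So $c(\lambda,\rho)=\mathcal L(u,v)$, and Eq. (B1) reads $\langle W\rangle\le w(u,v)$.

*Part (a).* Put $h=h_\mu-\eta$ and $d=\Delta h_\mu+\eta$, with $\eta>0$ and $d\ne0$. Maximize $w$ over the compact set of $(u,v)\in S$ with $H_2(u)\ge h$ and $\delta\le d$. Points with $u=\frac12$ and small $v>0$ are feasible, so the maximum is finite.

If $d<0$, the diagonal is infeasible. If $d>0$, points with $v=\frac12$ and $u$ slightly smaller are feasible and have $w>0$. The maximizer therefore has $u\ne v$ and $v>0$. Consider the rest of the boundary.

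- If $v=\frac12$, lowering $v$ raises $w$.
- If $u=\frac12$, lowering $H_2(u)$ and $H_2(v)$ by equal small amounts raises $w$, because $\partial_uw<0$ and $H_2'(\frac12)=0$.
- If $u=0$ and $v>1/e$, lowering $v$ raises $w$.
- If $u=0$ and $v<1/e$, raising both entropies by equal small amounts raises $w$, because $H_2'(0^+)=\infty$.

Each of these moves is feasible. So the maximizer is either $(0,1/e)$ or an interior point. In the first case, $w=1/e\ge\langle W\rangle$ by Theorem 1.

In the second case, the constraints are linear in the coordinates $(H_2(u),H_2(v))$, so Karush–Kuhn–Tucker multipliers $\lambda,\rho\ge0$ exist. The maximizer is a critical point of $\mathcal L$, and $\lambda\ne1$ because $u\ne v$. Equation (B1) and complementary slackness give

$$\langle W\rangle\le\mathcal L(u,v)+\lambda d-\rho h=w(u,v).$$

Let $\eta\to0$ and take a limit point of the maximizers. Upper semicontinuity of $w$ gives part (a).

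*Part (c).* For $d=0$ and for $d\ge d_*$, optimal stars were given above. For other $d$, apply part (a) to mixtures that approach $\Psi_2(d)$, and take a limit point. This gives $(u,v)\in S$ with $\delta\le d$ and $w\ge\Psi_2(d)$. Lower $u$ toward $0$, and then if necessary raise $v$ toward $1/e$, until $\delta=d$. The work does not decrease, so the resulting star attains $\Psi_2(d)$.

For the expansion, Eqs. (13) and (17) give

$$\frac{\delta-w}{\delta^2}=\frac{Z\int_\zeta^\xi\big|g'(t)-(t+\nu)^{-1}\big|\,dt}{\big(\int_\zeta^\xi g'(t)\,dt\big)^2}.$$

At large $t$, the two integrands are asymptotic to $1/(2t^2)$ and $1/t$. Any sequence of stars with $0\ne\delta\to0$ has a subsequence of one of three kinds.

- If $\zeta\to\infty$, the ratio is $(1+o(1))\sinh\ell/\ell^2$, with $\ell=\ln(\xi/\zeta)$.
- If $\zeta$ is bounded and $\xi\to\infty$, the ratio grows at least like $\xi/\ln^2\xi$.
- If both are bounded, $(\delta-w)/|\delta|$ stays away from zero, so the ratio diverges.

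The lower limit of the ratio is thus at least $\beta$. Fixing $\ell$ at its minimizing value and letting $\zeta\to\infty$, for each $\nu$, covers all small $\delta$ of both signs and makes the ratio tend to $\beta$. ∎
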